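# Remapping Data under Memory Constraints within One Phase of Optimal

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a parallel program redistributes its data and little memory is free, the transfers have to be spread over several phases. Pınar and Hendrickson posed the problem of minimizing the number of phases, and gave an algorithm with asymptotic approximation ratio 3/2. We work in their model, where data consists of equal-size units that may be parked on intermediate processors. For every feasible request with at least one unit of free memory, we construct a schedule with at most one phase more than the optimum. Any phase of this schedule can be computed in polynomial time, even when volumes are given in binary. We also show that two-phase schedules can be found by matching, whereas deciding whether $L$ phases suffice is NP-complete for every fixed $L\ge 3$. Together our algorithms have approximation ratio 4/3. Unless P = NP, neither the additive error of one nor the ratio 4/3 can be reduced.

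## 1. INTRODUCTION

A processor that takes part in a data redistribution must make room for incoming data before it can release the space held by outgoing data. On a nearly full machine, the exchange therefore proceeds in phases, each using the memory released by earlier ones. Every phase costs a synchronization, so we want as few as possible. This is the *minimum phase remapping problem* of Pınar and Hendrickson [7, 8].

Formally, there are $P$ processors, and data consists of units of equal size, such as bytes. A *request* specifies the number $T_{ij}$ of units on processor $i$ whose destination is processor $j\ne i$, and the free memory $A_i$ of each processor. Put

$$S_i=\sum_j T_{ij},\qquad R_i=\sum_j T_{ji},\qquad T=\sum_{i,j}T_{ij},\qquad M=\sum_i A_i .$$

Processor $i$ finishes with $B_i=A_i+S_i-R_i$ units of free memory. Throughout the paper we assume that $T\ge1$, that $M\ge 1$, and that the request is *feasible*, meaning that all $B_i\ge0$.

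A *move* carries one requested unit from one processor to another. In a phase, each unit moves at most once, and no processor receives more than the free memory it had when the phase began. As in the algorithm of [7], a unit may be *parked* on an intermediate processor. The last move of a unit is its *delivery*. We write OPT for the least number of phases in which all units can be brought to their destinations.

Following [7], we regard each unit of free memory as a *token*. A move uses a token on the receiver and leaves that token on the sender. Moves of distinct units form a legal phase exactly when they can be made by distinct tokens. In describing a schedule we also allow moves whose sender and receiver coincide. These change nothing and can be omitted.

The *token graph* $G$ has the processors as vertices, and one arc $j\to i$ for each unit on $i$ with destination $j$. An arc thus points in the direction in which a token travels when it delivers the unit. A *trail* is a sequence of distinct arcs, each starting where the previous one ends. A token at the start of a trail can deliver its units in consecutive phases.

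The main result of [7] is a schedule with at most $\lceil 3T/(2M)\rceil+1$ phases, which is compared with the lower bound $\lceil T/M\rceil$. We improve both bounds. Call a weakly connected component of $G$ *blocked* if it has an arc but no free memory, and let $c$ be the number of blocked components. We prove constructively that

$$\left\lceil \frac{T+c}{M}\right\rceil\;\le\;\mathrm{OPT}\;\le\;\left\lceil \frac{T+c-1}{M}\right\rceil+1. \tag{1}$$

The two sides differ by at most one. Since $c\le T/2$, the upper bound never exceeds that of [7].

In §2 we show that deciding whether $\mathrm{OPT}\le L$ is NP-complete for every fixed $L\ge3$. In §3 we solve the case $L=2$ in polynomial time. We prove the lower bound of (1) in §4 and the upper bound in §5. These results combine in Theorem 5.6, which gives at most $\min(\mathrm{OPT}+1,\frac43\mathrm{OPT})$ phases and shows that both guarantees are best possible unless P = NP.

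We know of no earlier improvement on the factor 3/2, which is also the guarantee in the journal version [8]. Siegel and Siegel [12] and Hofmann and Rünger [4] developed further practical algorithms for redistribution in limited memory. Shibata [11] gave compressed plans for relocating intervals within an array, with guarantees on plan size and write volume. In the data migration problem of Hall et al. [3], a device takes part in only one transfer per round, so the bottleneck is different.

Several of our ingredients are known. Parking, and the use of a tight volume count in a hardness proof, come from [7], whose reduction needs an unbounded number of phases. Paying one extra move to break a cycle is standard in the compilation of parallel assignments [9]. Our division of work among tokens adapts McNaughton's wrap-around rule [6]. The new difficulty is that every cut costs a move, and the pieces must hand parked data to each other on time. Finally, the change in complexity between two and three phases parallels that for edge decompositions of undirected graphs [1].

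## 2. COMPLEXITY

In this section we show that the problem is already hard for three phases. We use requests in which no token has time to spare.

LEMMA 2.1. *Suppose that $T=LM$. Then $L$ phases suffice if and only if the arcs of $G$ can be partitioned into trails of length $L$, with $A_i$ of them starting at each vertex $i$.*

PROOF. Given the partition, let each token follow one trail. Conversely, $L$ phases contain at most $LM=T$ moves, and $T$ deliveries are required. So every token makes a delivery in every phase, and every unit moves only once. The deliveries of each token then form a trail of length $L$. □

We reduce from three-dimensional matching, which is NP-complete [5]. An instance consists of disjoint sets $X,Y,Z$ of size $n$ and a set $E\subseteq X\times Y\times Z$. The question is whether some subset of $E$ covers every element exactly once. Let $d(w)$ be the number of triples containing the element $w$. We may assume that $d(w)\ge1$. For $L\ge3$, we build a token graph as follows.

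- There is a vertex for each element and each triple. A triple $v=(x,y,z)$ has arcs $x\to v$, $v\to y$ and $v\to z$.
- Each $x\in X$ has $d(x)-1$ *feeders*. These are new vertices, each with a single arc to $x$.
- Each $y\in Y$ has $d(y)$ *tails*. These are directed paths that leave $y$ and otherwise consist of new vertices. One has length $L-2$, and the others have length $L-1$.
- Each $z\in Z$ has $d(z)$ tails. One has length $L-1$, and the others have length $L-3$. A tail of length zero adds nothing to the graph.
- There is one token on each element of $X$, each feeder and each triple, and none elsewhere.

Here $B_i$ equals the number of tails ending at $i$, so the request is feasible. We have $M=2|E|$ and

$$T=3|E|+(|E|-n)+\big((L-1)|E|-n\big)+\big((L-3)|E|+2n\big)=LM .$$

THEOREM 2.2. *For every fixed $L\ge3$, deciding whether $\mathrm{OPT}\le L$ is NP-complete. This holds even if $G$ is acyclic and every $T_{ij}$ and $A_i$ is 0 or 1.*

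PROOF. A schedule can be certified by listing the volume for each phase, sender, receiver and destination. So the problem is in NP. The construction above is polynomial and obeys the stated restrictions. We show that the partition of Lemma 2.1 exists exactly when a matching does.

Suppose that a matching is given. For a triple $v=(x,y,z)$ in the matching, take $x\to v\to y$ followed by the tail of length $L-2$, and $v\to z$ followed by the tail of length $L-1$. For any other triple, take a feeder arc followed by $x\to v\to z$ and a tail of length $L-3$, and take $v\to y$ followed by a tail of length $L-1$. Using each feeder and each tail once gives the partition.

Conversely, suppose that a partition is given, and label each arc by its position in its trail. Exactly $B_i$ trails end at vertex $i$. Hence the trails entering an element of $Y\cup Z$ finish along its tails, one trail per tail. It follows that:

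- of the arcs leaving $x\in X$, one has label 1 and the rest have label 2;
- of the arcs entering $y\in Y$, one has label 2 and the rest have label 1;
- of the arcs entering $z\in Z$, one has label 1 and the rest have label 3.

One arc leaving a triple $v$ has label 1, and the other continues the trail through $x\to v$. The arc $v\to z$ cannot have label 2, and $v\to y$ cannot have label 3. So the labels of $(x\to v,\ v\to y,\ v\to z)$ are either $(1,2,1)$ or $(2,1,3)$. By the three statements above, the triples of the first kind cover every element exactly once. □

## 3. MATCHING FORMULATION

One phase suffices exactly when $R_i\le A_i$ for all $i$. In this section we decide whether two phases suffice. The answer depends only on how many tokens can make two deliveries.

Let $x_{ij}$ stand for the number of such tokens whose first delivery is from $i$ to $j$. Write $\mathrm{in}_j=\sum_i x_{ij}$ and $\mathrm{out}_j=\sum_i x_{ji}$. Let $\nu$ be the maximum of $\sum_{i,j}x_{ij}$ over the integer solutions of

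$$0\le x_{ij}\le T_{ij},\qquad \mathrm{in}_j\le A_j,\qquad \mathrm{in}_j+\mathrm{out}_j\le R_j . \tag{2}$$

We use the general matching theorem of Edmonds and Johnson [2]; see [10, Chapter 36] for the polynomial time bound. It concerns integer linear programs with bounds on the variables and on the rows of an integer matrix. If the absolute values in each column of the matrix sum to at most two, the program can be solved in time polynomial in its binary length.

THEOREM 3.1. *We have $\mathrm{OPT}\le2$ if and only if $\nu\ge T-M$. In polynomial time we can test this condition and, if it holds, construct a two-phase schedule.*

PROOF. In a two-phase schedule, $M$ tokens make $T$ deliveries, so at least $T-M$ tokens make two. Define $x$ from these tokens as above. The first two constraints of (2) clearly hold. The tokens counted by $\mathrm{in}_j$ deliver to $j$ in the first phase. Those counted by $\mathrm{out}_j$ are on $j$ after that phase, and so deliver to $j$ in the second. This gives the third constraint.

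Conversely, let $x$ be an integer solution of (2) with value at least $T-M$, and put $b_j=A_j+\mathrm{out}_j-R_j$. Then

$$\sum_j b_j\ge0,\qquad b_j\le A_j-\mathrm{in}_j,\qquad -b_j\le S_j-\mathrm{out}_j ,$$

where the last inequality is $B_j\ge0$.

In the first phase, deliver $x_{ij}$ units from $i$ to $j$. In addition, let each processor $j$ send $u_j=\max(0,-b_j)$ of its other outgoing units to be parked. By the third inequality it has enough of them. By the first, we can distribute these units so that each processor $j$ accepts a number $p_j\le\max(0,b_j)$. The second inequality and (2) give $\mathrm{in}_j+p_j\le A_j$, so the phase is legal. Afterwards the free memory of $j$ is

$$A_j-\mathrm{in}_j-p_j+\mathrm{out}_j+u_j=R_j-\mathrm{in}_j+(b_j+u_j-p_j)\ge R_j-\mathrm{in}_j .$$

Every processor therefore has room for all the units it still awaits, and a second phase completes the request.

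To compute $\nu$, introduce variables $0\le a_j\le A_j$, and replace the last two constraints of (2) by

$$\sum_i x_{ij}-a_j=0,\qquad a_j+\sum_i x_{ji}\le R_j .$$

Each variable occurs in two rows, with coefficients $\pm1$. The matching theorem applies. □

## 4. BLOCKED COMPONENTS AND TRAILS

We now strengthen the lower bound $\lceil T/M\rceil$, and describe the decomposition on which our algorithm operates.

In a blocked component the numbers $B_i=S_i-R_i$ are nonnegative and sum to zero. Hence every vertex has equal in-degree and out-degree. Such a component has at least two arcs and two vertices, so $c\le T/2$ and $c\le P/2$.

LEMMA 4.1. *Every schedule makes at least $T+c$ moves. Consequently $\mathrm{OPT}\ge\lceil (T+c)/M\rceil$.*

PROOF. Let $K$ be a blocked component, and consider an earliest move whose sender or receiver is in $K$. When its phase begins, $K$ still has no free memory. So the move takes a unit from $K$ to a processor outside $K$. This unit started in $K$, so its destination is in $K$, and the move is not a delivery. Different components give moves with different senders. Thus there are at least $c$ moves besides the $T$ deliveries, and a phase contains at most $M$ moves. □

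A *trail system* is a partition of the arcs of $G$ into $M$ *token trails* and some nonempty *closed trails*. Each token has one token trail, which starts at its position and may be empty. A closed trail ends where it starts and belongs to no token.

Volumes may be large, so we store trails compactly. Parallel arcs are interchangeable, and we record an arc by its endpoints. A *block* is a word of at most $P$ arcs with a repetition count in binary. A *class* is a set of tokens with identical trails, stored as one list of blocks and a multiplicity. The next lemma combines the usual cycle decomposition of a circulation with the usual construction of an Euler tour.

LEMMA 4.2. *Every trail system has at least $c$ closed trails. In polynomial time we can find a system with exactly $c$, one for each blocked component. It has $O(P^2)$ classes and blocks, and the trail of any class with more than one token is a simple path.*

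PROOF. No token trail meets a blocked component, which proves the first statement.

Add a vertex $\omega$, with $A_i$ arcs $\omega\to i$ and $B_i$ arcs $i\to\omega$ for each $i$. Now every vertex has equal in-degree and out-degree. Repeatedly find a simple cycle and remove as many copies of it as possible. Each round exhausts the arcs of some ordered pair, so there are $O(P^2)$ rounds. Deleting $\omega$ from the cycles through it gives one simple path for each token. These are the initial token trails. An empty trail is regarded as containing its starting vertex.

Suppose that a remaining cycle, with $\mu$ copies, shares a vertex with a token trail. Put the token of that trail in a class of its own, and insert $\mu$ turns around the cycle at the shared vertex. This adds at most one class and $O(1)$ blocks. Repeat as long as possible. At the end, no remaining arc is incident with a vertex of a token trail. The token trails therefore cover exactly the components with free memory.

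In each blocked component, start a closed trail with all copies of one cycle, and insert the other cycles in the same way. By connectivity, this trail absorbs the whole component. There are $O(P^2)$ insertions in all. □

## 5. AN ADDITIVE APPROXIMATION ALGORITHM

The algorithm has two stages. The first reduces the number of blocked components without wasting any move. The second shares the remaining work among the tokens, and loses at most one move per token over its entire duration.

### 5.1 Opening Closed Trails

Take a trail system from Lemma 4.2. A token on processor $q$ *opens* a closed trail $(f_1,\dots,f_n)$ by parking the unit $f_n$ on $q$. This brings the token to the start of $f_1$, and redirects the arc $f_n$ to end at $q$. So $(f_1,\dots,f_n)$ becomes a trail from the token to $q$, and the token's former trail can be appended to it. Since $q$ is outside the blocked component, the unit $f_n$ is still undelivered.

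LEMMA 5.1. *Suppose that $c\ge1$ and that at most $c$ token trails are empty. Then one phase can decrease $c$ by at least one and $T+c$ by at least $M$, leaving a nonempty feasible request.*

PROOF. Choose $g=\min(c,M)$ tokens, including all those with empty trails, and let them open distinct closed trails. Let each other token deliver the first unit of its trail. The remaining request has $T-(M-g)$ units and has a trail system with $c-g$ closed trails. By Lemma 4.2 it has at most $c-g$ blocked components. It contains the parked units, and it is feasible because the final placement of the data has not changed. □

### 5.2 Sharing the Work

When Lemma 5.1 does not apply, at least $c$ token trails are empty. We then assign the closed trails to distinct tokens with empty trails.

The *route* of a token is the sequence of moves it would make if it worked alone. A token assigned a closed trail opens it and then delivers its units in order. Every other token delivers the units of its token trail in order. We call these planned moves *steps*, and call the planned sender and receiver of a step its *source* and *target*. Routes have two properties.

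- **(R1)** The target of the first step is the position of the token. The target of each later step is the source of the preceding step.
- **(R2)** A unit moved by an opening occurs in the first and last steps of one route, and nowhere else. Every other unit occurs in exactly one step.

Let $k_h$ be the length of the route of token $h$. For the current request, put

$$W=\sum_h k_h=T+c,\qquad L=\left\lceil\frac{W-1}{M}\right\rceil+1 .$$

Then $ML\ge W+M-1$. Call a token and its route *long* if $k_h>L$, and *short* if $k_h<L$.

From each long route take the steps numbered $L,L+1,\dots,k_h$, and concatenate these lists into one list $J$. A position of $J$ is a *leader* if it holds step $L$ of a route, and a *follower* otherwise. Positions beyond the end of $J$ are neither. The followers are the steps that the long tokens have no time to make.

Each short token $h$ receives a *window* of $L-k_h$ consecutive positions. The first window begins at position 1. Each later window begins at the last position of the preceding one, so consecutive windows share a position. Both the long routes in $J$ and the windows are ordered class by class.

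LEMMA 5.2. *Each position $p$ with $2\le p\le |J|$ is a non-first position of exactly one window. Each position is a non-last position of at most one window.*

PROOF. We have

$$1+\sum_{h\text{ short}}(L-k_h-1)-\sum_{h\text{ long}}(k_h-L+1)\;\ge\;1+ML-W-M\;\ge\;0 .$$

The second sum is $|J|$. If $J$ is nonempty then $|J|\ge2$, so there is a short token. The last window ends at position $1+\sum_{h\text{ short}}(L-k_h-1)\ge|J|$. Both claims now follow from the way the windows overlap. □

ALGORITHM 5.1.

- *Compute a trail system by Lemma 4.2. While Lemma 5.1 applies, perform its phase and recompute the system.*
- *For the remaining request, form the routes, $L$, $J$ and the windows. Number the remaining phases $1,\dots,L$.*
- *In phase $t\le\min(k_h,L)$, token $h$ carries out step $t$ of its own route.*
- *In phase $k_h+r$, where $1\le r\le L-k_h$, a short token $h$ visits the $r$th position $p$ of its window and acts as follows.*
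  - *(a) If $r>1$ and $p$ is a follower, it carries out the step at $p$.*
  - *(b) Otherwise, if $p$ is not last in the window and $p+1$ is a follower, it parks the unit of the step at $p$ on the processor where the token currently is.*
  - *(c) In all other cases it does nothing.*
- *A unit parked under rule (b) is delivered from the place where it was parked.*

For example, let $M=3$, let one token have the trail $(e_1,\dots,e_7)$, and let the other two have empty trails. Then $L=3$, and the windows hold $(e_3,e_4,e_5)$ and $(e_5,e_6,e_7)$. The schedule is as follows.

| | Phase 1 | Phase 2 | Phase 3 |
|---|---|---|---|
| Long token | deliver $e_1$ | deliver $e_2$ | deliver $e_3$ |
| First short token | park $e_3$ | deliver $e_4$ | deliver $e_5$ |
| Second short token | park $e_5$ | deliver $e_6$ | deliver $e_7$ |

Delivering a unit parked under rule (b) can take a token away from the route it is following. The next proof shows that this happens only in the last phase.

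LEMMA 5.3. *The last $L$ phases of Algorithm 5.1 are legal, complete the request, and contain at most $W+M-1$ moves.*

PROOF. Steps numbered at most $L$ are assigned to the owner of the route. All other steps are followers and occupy positions $p\ge2$. By Lemma 5.2, rule (a) assigns each of them to exactly one token. So every step is scheduled exactly once, and no token acts twice in a phase.

Suppose that rule (b) parks the unit at position $p$. Since $p$ is not last in the window, this happens before phase $L$, and by Lemma 5.2 it happens only once. As $J$ is nonempty, we have $W\ge2$ and hence $L\ge2$. The step at $p$ has number at least $L$ and is succeeded by a follower, so it is neither first nor last in its route. By (R2), its unit occurs in no other step.

We claim that this unit is delivered in phase $L$. If $p$ is a leader, the owner of the route delivers it in that phase. Otherwise $p$ is a follower, and it is first in the window of the parking token because rule (a) did not apply. The window in which $p$ is non-first then ends at $p$. Its token visits $p$ in phase $L$, which proves the claim.

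Consequently, every application of rule (b), and every step carried out before phase $L$, finds its unit at the source of the step and leaves the token at that source. This includes the delivery of a unit moved by an opening. Indeed, the opening takes place in phase 1, while the delivery takes place in phase 2 or later, whether it is made by the owner or under rule (a). We also see that no unit moves twice in a phase.

It remains to check that a token is at the target of each step it carries out. For steps of its own route, this follows from (R1) and the preceding paragraph. Now let the token apply rule (a) at $p$. In the previous phase it visited $p-1$, which holds the preceding step of the same route. That position is not last in the window, and $p$ is a follower, so either (a) or (b) applied there. In both cases the token is now at the source of the step at $p-1$. By (R1), this is the required target.

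Besides the $W$ steps, the only moves are those of rule (b). If $J$ is empty there are none. Otherwise each occurs at a leader or at the first position of a window. There is one leader per long token and one window per short token, and position 1 is of both kinds. So there are at most $M-1$ such moves. □

THEOREM 5.4. *For every feasible request with $T,M\ge1$, Algorithm 5.1 uses at most $\lceil (T+c-1)/M\rceil+1$ phases and at most $T+c+M-1$ moves.*

PROOF. Here $T$ and $c$ refer to the original request. If the first stage has $s$ phases, Lemma 5.1 gives $W\le T+c-sM$. By Lemma 5.3, the number of phases is

$$s+\left\lceil\frac{W-1}{M}\right\rceil+1\le\left\lceil\frac{T+c-1}{M}\right\rceil+1,$$

and the number of moves is at most $sM+W+M-1\le T+c+M-1$. □

### 5.3 Running Time

When volumes are given in binary, even an optimal schedule may have exponentially many phases. We therefore say that a schedule is *constructed in polynomial time* if its number of phases, and the transfers of any specified phase, can be computed in time polynomial in the input length. A phase is listed by giving the volume for each sender, receiver and final destination. This is enough, since units on the same processor with the same destination are interchangeable.

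LEMMA 5.5. *The schedule of Algorithm 5.1 can be constructed in polynomial time.*

PROOF. The first stage has at most $c\le P/2$ phases. Each is computed class by class from Lemma 4.2.

For the second stage, put each token assigned a closed trail in a class of its own. The routes and $J$ can then be stored in $O(P^2)$ blocks, where an entry of $J$ records its source, its target and whether it is a leader. To see this, note that a long class with several tokens has a route of length less than $P$, and contributes one repeated word to $J$. A long class with one token contributes a suffix of its list of blocks, from which we split off the leader.

Fix a phase $t$. The steps that tokens make on their own routes require one lookup per class. Now consider a short class with route length $k<t$. All its tokens have $r=t-k$, and the positions they visit form an arithmetic progression with difference $L-k-1$. The rule applied at position $p$ is determined by $t$, $k$ and the entries at $p$ and $p+1$.

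When rule (b) applies, we also need the position of the token. If $r=1$, the token is where its own route ended. If $r\ge2$, then $p$ is a leader. For $r=2$ the token did nothing in the previous phase, so it is again where its route ended. For $r\ge3$ it has just carried out the follower at $p-1$, and it is at the source of that step.

It thus suffices to count the terms of the progression according to the entries at $p-1$, $p$ and $p+1$. The two end positions of each block are handled separately. Elsewhere in a block whose word has length $\pi\le P$, these entries depend only on $p \bmod \pi$. The terms in the block form a subprogression, and their residues repeat with period at most $\pi$. So the counts take $O(P)$ arithmetic operations per class and block.

This lists every phase $t<L$. It also lists phase $L$, except that for the units parked under rule (b) we must replace the source by the parking place. To do so, we compute all phases in which rule (b) can apply. If $L\le P$, we simply compute all earlier phases. If $L>P$, every long class has just one token, so $J$ has $O(P^2)$ leaders. Rule (b) applies either with $r=1$, which gives one phase per class, or at a leader, whose window and phase are found by locating the class and performing a division. In either case only $O(P^2)$ phases are needed. □

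### 5.4 The Approximation Guarantee

We can now combine our results.

THEOREM 5.6. *For every feasible request with $T,M\ge1$, a schedule with at most*

$$\min\left(\mathrm{OPT}+1,\ \tfrac43\,\mathrm{OPT}\right)$$

*phases can be constructed in polynomial time. Unless* P = NP, *no polynomial-time algorithm achieves an additive error below 1, or a ratio below 4/3, on all such requests.*

PROOF. If $R_i\le A_i$ for all $i$, use one phase. Otherwise apply Theorem 3.1, and use two phases if possible. In both cases the schedule is optimal. In the remaining case $\mathrm{OPT}\ge3$, and we run Algorithm 5.1. By Lemma 4.1 and Theorem 5.4, it uses at most $\mathrm{OPT}+1\le\frac43\mathrm{OPT}$ phases. Lemma 5.5 bounds the running time.

An algorithm with either of the better guarantees would return at most three phases exactly when $\mathrm{OPT}\le3$. By Theorem 2.2, this would imply P = NP. □

The upper bound in (1) is attained for all $T$ and $M$ with $c=0$. Let $G$ consist of a path of $T$ arcs with one token at its start, together with an isolated processor holding the other $M-1$ tokens. At most one delivery is possible in the first phase. Hence $T\le1+(\mathrm{OPT}-1)M$, and so $\mathrm{OPT}=\lceil (T-1)/M\rceil+1$.

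The new lower bound alone would not improve the guarantee for the algorithm of [7]. Take $n$ pairs of full processors, with the members of each pair sending $M$ units to each other, and one further processor with $M$ free units. That algorithm leaves the choice of parked data open. It may devote all the free memory to one pair at a time, and then it takes $3n$ phases. For $M=n$, Theorem 5.4 gives at most $2n+2$ phases.

Pınar and Hendrickson also showed that $\lceil T/M\rceil+2$ phases suffice if fractional units may be sent, and asked how to obtain a good integral schedule from such a solution. Theorem 5.4 reaches the same bound with whole units, and without rounding, whenever $c\le M+1$. This includes every feasible request with $M\ge P/2$. By Lemma 4.1, no bound of the form $\lceil T/M\rceil+O(1)$ holds for whole units when $c/M$ is unbounded.

## 6. CONCLUSION

For equal-size units with parking allowed, three quantities determine the optimal number of phases to within one: the volume to be moved, the total free memory, and the number of blocked components. A schedule meeting the upper bound can be constructed in polynomial time, and its total communication volume exceeds the minimum by less than $M$. Two-phase schedules can be found by matching, while the decision problem is NP-complete for every larger fixed number of phases. Unless P = NP, the best additive error achievable in polynomial time is therefore one, and the best ratio is 4/3.

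Our algorithms rely on parking and on the freedom to divide messages into units. We have not addressed approximation when parking is forbidden or when data comes in indivisible objects of different sizes.
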